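# Exact Basis Pursuit from One Nonnegative Least Squares Problem with a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Foucart and Koslicki approximate basis pursuit by a nonnegative least squares problem whose matrix does not depend on the measurements. This note removes the approximation error. For any $m\times N$ matrix of rank $m$, we couple $m+1$ stages into one such problem with $4N(m+1)$ unknowns. The measurements enter only its right-hand side, and linearly. Once a weight exceeds a threshold determined by the matrix alone, every minimizer yields an exact $\ell_1$-minimizer, whatever the measurements. Under the robust null space property of order $s$, an explicit weight and $2s+1$ stages suffice to recover all $s$-sparse vectors exactly. We also show that the construction needs its $m+1$ stages, and that unknowns beyond the positive and negative parts of the vector are unavoidable when $m<N$.**

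***Index Terms*—compressive sensing, basis pursuit, nonnegative least squares, parametric linear programming, robust null space property.**

In all that follows, $\mathbf A\in\mathbb R^{m\times N}$ has rank $m$, $\mathbf y\in\mathbb R^m$ is a measurement vector, and $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the set of $s$-sparse vectors. Our starting point is the relation between

• *basis pursuit:*
$$\min_{\mathbf z\in\mathbb R^N}\|\mathbf z\|_1\quad\text{subject to }\mathbf{Az}=\mathbf y;\tag{BP}$$

• *$\ell_1$-squared regularization:*
$$\min_{\mathbf z\in\mathbb R^N}\|\mathbf z\|_1^2+\lambda^2\|\mathbf{Az}-\mathbf y\|_2^2.\tag{REG}$$

Foucart and Koslicki [4] observed that splitting $\mathbf z$ into positive and negative parts turns (REG) into an instance of

• *nonnegative least squares with a fixed matrix:*
$$\min_{\mathbf u\ge\mathbf 0}\|\mathbf{Bu}-\mathbf{Ly}\|_2,\quad\text{with output }\mathbf{Cu},\tag{NNLS}$$

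where $\mathbf B,\mathbf L,\mathbf C$ do not depend on $\mathbf y$. Decoding thus amounts to one projection onto a cone chosen in advance. The price is a bias. For Gaussian matrices, the error bound in [4] contains a term of order $s\|\mathbf x\|_1/\lambda^2$, and a solution of (REG) never satisfies $\mathbf{Az}=\mathbf y$ unless $\mathbf y=\mathbf 0$.

We ask whether this bias is inherent in the format: *can a problem (NNLS) of polynomial size solve (BP) exactly, for all $\mathbf y$ at once?* We have not found the question in the literature. The exact methods we know of all give up part of the format.

- Reductions of linear and quadratic programs to nonnegative least squares or to nearest-point problems put the data into the matrix (see [9, Chapter 23], [1], [2]). For instance, the duality gap of (BP) involves the product of $\mathbf y$ with a dual unknown.
- Exact regularization [10], [6] keeps $\mathbf{Az}=\mathbf y$ as a constraint, and its threshold depends on $\mathbf y$.
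- Bregman iteration [14] solves a sequence of problems whose length depends on $\mathbf y$.
- With $\mathbf B=[\mathbf A\,|\,{-\mathbf A}]$, as in [3], every preimage of $\mathbf y$ comes from a minimizer, so sparsity has to come from the solver.

The answer is nevertheless yes. We first treat linear programs in nonnegative variables, and then specialize to signed sparse recovery.

## I. Nonnegative Linear Programs

### A. Rationale

Let $\mathbf D\in\mathbb R^{m\times n}$ have columns $\mathbf d_1,\dots,\mathbf d_n$ whose nonnegative combinations fill $\mathbb R^m$, and let $\mathbf c\in\mathbb R^n$ have positive entries. Consider
$$\min_{\mathbf x\in\mathbb R^n}\langle\mathbf c,\mathbf x\rangle\quad\text{subject to }\mathbf{Dx}=\mathbf y\text{ and }\mathbf x\ge\mathbf 0.\tag{LP}$$
We write $g(\mathbf y)$ for its value and $X(\mathbf y)$ for its solution set, which is a nonempty polytope. By duality,
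$$g(\mathbf y)=\max_{\mathbf h\in P}\langle\mathbf h,\mathbf y\rangle,\qquad P=\{\mathbf h\in\mathbb R^m:\mathbf D^*\mathbf h\le\mathbf c\},$$
where $P$ is a polytope of dimension $m$. Hence $g$ is positively homogeneous, subadditive, and Lipschitz with constant $\Lambda=\max_{\mathbf h\in P}\|\mathbf h\|_2$. We also fix $\kappa$ such that every $\mathbf e\ge\mathbf 0$ admits $\mathbf e'\ge\mathbf 0$ with
$$\mathbf D(\mathbf e+\mathbf e')=\mathbf 0\quad\text{and}\quad\langle\mathbf c,\mathbf e+\mathbf e'\rangle\le\kappa\|\mathbf e\|_1.\tag{1}$$
The choice $\kappa=\max_j(c_j+g(-\mathbf d_j))$ works.

The bias of (REG) arises because the cost is pulled toward zero rather than toward $g(\mathbf y)$. Pulling it toward a lower bound for the optimal value is an idea of Morrison [11]. What we need is a lower bound that is linear in the unknowns and becomes exact after a bounded number of steps.

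Suppose that $\mathbf z$ solves (LP) for its own data $\mathbf{Dz}$, and that $\mathbf w\ge\mathbf 0$ satisfies $\mathbf{Dw}=2\mathbf{Dz}-\mathbf y$. Then $2\langle\mathbf c,\mathbf z\rangle=g(\mathbf y+\mathbf{Dw})\le g(\mathbf y)+\langle\mathbf c,\mathbf w\rangle$, that is,
$$\langle\mathbf c,2\mathbf z-\mathbf w\rangle\le g(\mathbf y).\tag{2}$$
If some $\mathbf x\in X(\mathbf y)$ satisfies $\mathbf x\le2\mathbf z$, the choice $\mathbf w=2\mathbf z-\mathbf x$ gives equality. An inexact $\mathbf z$ can therefore produce the exact value. We let each stage supply the bound (2) to the next one, and we optimize all stages together. This leads to

• *the $K$-stage program:* with $\mathbf z^0=\mathbf 0$, minimize $F_1+\dots+F_K$ over $\mathbf z^1,\mathbf w^1,\dots,\mathbf z^K,\mathbf w^K\ge\mathbf 0$, where
$$F_k=\langle\mathbf c,\mathbf z^k+\mathbf w^k-2\mathbf z^{k-1}\rangle^2+\lambda^2\|\mathbf{Dz}^k-\mathbf y\|_2^2+\lambda^2\|\mathbf D(\mathbf w^k-2\mathbf z^{k-1})+\mathbf y\|_2^2,\tag{STG}$$
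and output $\mathbf z^K$.

This is an instance of (NNLS) with $K(2m+1)$ rows and $2nK$ unknowns. Its matrix is block bidiagonal. The diagonal blocks, the subdiagonal blocks, and the blocks of the right-hand side are respectively
$$\begin{bmatrix}\mathbf c^*&\mathbf c^*\\ \lambda\mathbf D&\mathbf 0\\ \mathbf 0&\lambda\mathbf D\end{bmatrix},\qquad
\begin{bmatrix}-2\mathbf c^*&\mathbf 0\\ \mathbf 0&\mathbf 0\\ -2\lambda\mathbf D&\mathbf 0\end{bmatrix},\qquad
\begin{bmatrix}0\\ \lambda\mathbf y\\ -\lambda\mathbf y\end{bmatrix}.$$
We shall establish the following two statements.

• ***Exactness.*** *There is $\lambda_0$, depending only on $\mathbf D$ and $\mathbf c$, such that for all $\lambda>\lambda_0$, $K\ge m+1$, and $\mathbf y\in\mathbb R^m$, every minimizer of (STG) satisfies $\mathbf z^K\in X(\mathbf y)$.*

• ***Necessity of the stages.*** *For all $\lambda>0$ and $1\le K\le m$, there is $\mathbf y$ for which (LP) has a $K$-sparse solution, while every minimizer of (STG) satisfies $\mathbf{Dz}^K\ne\mathbf y$.*

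Neither statement assumes that (LP) or (STG) has a unique solution.

### B. Basic Estimates

Fix any $\lambda>0$, $K\ge1$, and $\mathbf y$. Take a minimizer of (STG) and set
$$\mu_k=\langle\mathbf c,\mathbf z^k+\mathbf w^k-2\mathbf z^{k-1}\rangle,\qquad r_k=\|\mathbf{Dz}^k-\mathbf y\|_2.$$
We claim that, for $1\le k\le K$ and every $\mathbf x\in X(\mathbf y)$,
$$0\le\mu_k\le\kappa\|(\mathbf x-2\mathbf z^{k-1})_+\|_1,\tag{3}$$
$$\lambda^2r_k^2\le\mu_k\big(g(\mathbf y)-\langle\mathbf c,\mathbf z^k\rangle\big),\tag{4}$$
$$\langle\mathbf c,\mathbf z^k\rangle\le g(\mathbf y).\tag{5}$$

We begin with the optimality conditions. Put $\mathbf p^k=\lambda^2(\mathbf{Dz}^k-\mathbf y)$ and $\mathbf q^k=\lambda^2(\mathbf D(\mathbf w^k-2\mathbf z^{k-1})+\mathbf y)$. Differentiating in $\mathbf w^k$ and $\mathbf z^k$ gives, with $\mathbf a^{K+1}=\mathbf 0$,
$$\begin{aligned}\mathbf a^k&:=\mu_k\mathbf c+\mathbf D^*\mathbf q^k\ge\mathbf 0,&\langle\mathbf a^k,\mathbf w^k\rangle&=0,\\ \mathbf b^k&:=\mu_k\mathbf c+\mathbf D^*\mathbf p^k-2\mathbf a^{k+1}\ge\mathbf 0,&\langle\mathbf b^k,\mathbf z^k\rangle&=0.\end{aligned}\tag{6}$$
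By (1), $\ker\mathbf D$ contains a vector $\mathbf v$ with positive entries. Since $\langle\mathbf a^k,\mathbf v\rangle=\mu_k\langle\mathbf c,\mathbf v\rangle$, we have $\mu_k\ge0$, with equality exactly when $\mathbf a^k=\mathbf 0$. In the case of equality, $\langle\mathbf b^k+2\mathbf a^{k+1},\mathbf v\rangle=0$ also forces $\mathbf b^k=\mathbf a^{k+1}=\mathbf 0$. As $\mathbf D^*$ is injective, we obtain
$$\mu_k=0\ \Longrightarrow\ \mathbf a^k=\mathbf 0,\quad\mathbf p^k=\mathbf q^k=\mathbf 0,\quad\text{and }\mu_i=0\text{ for }k\le i\le K.\tag{7}$$

For the upper bound in (3), let $\mathbf e=(\mathbf x-2\mathbf z^{k-1})_+$ and take $\mathbf e'$ as in (1). Keep the stages before $k$, replace $(\mathbf z^k,\mathbf w^k)$ by
$$(\mathbf x,\ 2\mathbf z^{k-1}-\mathbf x+\mathbf e+\mathbf e'),$$
and replace every later pair by $(\mathbf x,\mathbf x)$. All these vectors are nonnegative. The term $F_k$ becomes $\langle\mathbf c,\mathbf e+\mathbf e'\rangle^2$ and the later terms vanish. Minimality yields $\mu_k^2\le\kappa^2\|\mathbf e\|_1^2$.

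For (4), recall that a minimizer $\mathbf u$ of (NNLS) satisfies $\langle\mathbf{Bu}-\mathbf{Ly},\mathbf B(\mathbf u'-\mathbf u)\rangle\ge0$ for all $\mathbf u'\ge\mathbf 0$. We form $\mathbf u'$ by keeping $\mathbf w^k$ and the earlier stages, replacing $\mathbf z^k$ by $\mathbf x$, and replacing every later pair by $(\mathbf x,\mathbf x)$. The inequality then reads
$$\mu_k\langle\mathbf c,\mathbf x-\mathbf z^k\rangle-\lambda^2r_k^2-\sum_{i>k}F_i\ge0,$$
which implies (4).

If $\mu_k>0$, then (5) follows from (4). It remains to treat the indices with $\mu_k=0$, and we let $k$ be the first of them. We first check that $\mathbf z^{k-1}$ solves (LP) for its own data. This is clear if $k=1$. If $k>1$, then $\mu_{k-1}>0$ and $\mathbf a^k=\mathbf 0$. By (6), the vector $\mathbf h=-\mathbf p^{k-1}/\mu_{k-1}$ belongs to $P$ and satisfies $\langle\mathbf c,\mathbf z^{k-1}\rangle=\langle\mathbf h,\mathbf{Dz}^{k-1}\rangle$, which certifies optimality.

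Since $\mathbf q^k=\mathbf 0$, inequality (2) now applies and gives
$$\langle\mathbf c,\mathbf z^k\rangle=\langle\mathbf c,2\mathbf z^{k-1}-\mathbf w^k\rangle\le g(\mathbf y).$$
Since $\mathbf p^k=\mathbf 0$, it follows that $\mathbf z^k\in X(\mathbf y)$. In view of (7), the same reasoning applies to $k+1,\dots,K$ in turn. This proves the claim.

Finally, $g(\mathbf y)-\langle\mathbf c,\mathbf z^k\rangle\le g(\mathbf y)-g(\mathbf{Dz}^k)\le\Lambda r_k$. Combining this with (3) and (4), we arrive at
$$r_k\le\frac{\kappa\Lambda}{\lambda^2}\,\|(\mathbf x-2\mathbf z^{k-1})_+\|_1\quad\text{for all }\mathbf x\in X(\mathbf y).\tag{8}$$

### C. Exactness

The argument has the flavor of the proximity proofs originating with Tardos [13] (see [7] for their use in nonnegative least squares). For $I\subseteq\{1,\dots,n\}$ with complement $\overline I$, define
$$\delta_I(\mathbf y)=\min\{\|\mathbf x_{\overline I}\|_1:\mathbf x\in X(\mathbf y)\}.$$
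Hoffman's lemma [8] states that the distance from a point to a nonempty polyhedron $\{\mathbf x:\mathbf{Gx}\le\mathbf b\}$ is at most the norm of its constraint violations times a constant depending only on $\mathbf G$. We apply it to the finitely many systems
$$\mathbf x\ge\mathbf 0,\quad\mathbf{Dx}=\mathbf y,\quad\langle\mathbf c,\mathbf x\rangle\le g(\mathbf y),\quad\sum_{j\notin I}x_j\le\delta_I(\mathbf y).$$
It provides a constant $H=H(\mathbf D,\mathbf c)$ with the following property. For every $I$ and every $\mathbf z\ge\mathbf 0$ with $\langle\mathbf c,\mathbf z\rangle\le g(\mathbf y)$, there is $\mathbf x\in X(\mathbf y)$ such that
$$\|\mathbf x_{\overline I}\|_1=\delta_I(\mathbf y),\qquad\|\mathbf x-\mathbf z\|_1\le H\big(\|\mathbf{Dz}-\mathbf y\|_2+\|\mathbf z_{\overline I}\|_1\big).\tag{9}$$
By (5), this applies to $\mathbf z=\mathbf z^k$ for $0\le k\le K$, where $r_0=\|\mathbf y\|_2$.

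For each $k$, we choose $I$ as follows. Start from $\{1,\dots,n\}$, and remove an index $j$ whenever $z^k_j<H(r_k+\|\mathbf z^k_{\overline I}\|_1)$. Each removal multiplies $r_k+\|\mathbf z^k_{\overline I}\|_1$ by at most $1+H$, so this quantity ends up no larger than $(1+H)^nr_k$. Let $\delta_k=\delta_I(\mathbf y)$ for the final set $I$, and take $\mathbf x$ as in (9). Then $x_j\le2z_j^k$ for all $j\in I$, whence
$$\|(\mathbf x-2\mathbf z^k)_+\|_1\le\delta_k\le\|\mathbf z^k_{\overline I}\|_1+\|\mathbf x-\mathbf z^k\|_1\le(1+H)^{n+1}r_k.$$
Together with (8), this shows that, for $0\le k<K$,
$$r_{k+1}\le\frac{\kappa\Lambda}{\lambda^2}\delta_k,\qquad\delta_{k+1}\le\varepsilon\delta_k,\qquad\text{where }\varepsilon=\frac{(1+H)^{n+1}\kappa\Lambda}{\lambda^2}.\tag{10}$$

It remains to turn geometric decay into termination. The minimum defining $\delta_I(\mathbf y)$ is attained at a vertex of $X(\mathbf y)$. Such a vertex is supported on a set $J$ of linearly independent columns, where it equals $\mathbf D_J^\dagger\mathbf y$. Therefore $\delta_k=\langle\mathbf f_k,\mathbf y\rangle$, with $\mathbf f_k$ in a finite subset of $\mathbb R^m$ that depends only on $\mathbf D$.

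Any $m+1$ vectors $\mathbf f_0,\dots,\mathbf f_m$ of this set obey a relation $\sum_k\gamma_k\mathbf f_k=\mathbf 0$ whose first nonzero coefficient is $1$. Fix one such relation for each tuple, and let $\Gamma\ge1$ be the largest value of $\sum_k|\gamma_k|$. We define
$$\lambda_0^2=\Gamma(1+H)^{n+1}\kappa\Lambda,$$
so that $\Gamma\varepsilon<1$ when $\lambda>\lambda_0$. If $\gamma_i$ is the first nonzero coefficient for the tuple at hand, then
$$\delta_i=-\sum_{i<k\le m}\gamma_k\delta_k\le\Gamma\varepsilon\,\delta_i.$$
Thus $\delta_i=0$. Since $i\le m\le K-1$, (10) gives $\delta_{K-1}=0$ and then $r_K=0$. By (5), we conclude that $\mathbf z^K\in X(\mathbf y)$.

### D. Necessity of the Stages

The residual of (NNLS) is that of a projection onto a closed convex cone. Hence $\mu_K$ and $\mathbf p^K$ are the same for all minimizers, and they depend continuously on $\mathbf y$.

For $K=1,\dots,m$, we construct a set $J_K$ of $K$ indices and a combination $\mathbf y_K$ of the columns in $J_K$, with positive coefficients, such that

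- the face $\Phi_K=\{\mathbf h\in P:\langle\mathbf h,\mathbf d_j\rangle=c_j\text{ for }j\in J_K\}$ has dimension $m-K$;
- the $K$-stage program with data $\mathbf y_K$ has $\mu_K>0$.

This is enough. Because $\Phi_K\ne\emptyset$, the coefficients of $\mathbf y_K$ form a $K$-sparse solution of (LP), and $\Phi_K$ is the set of dual solutions. In particular, $\mathbf y_K\neq\mathbf 0$. If we had $\mathbf{Dz}^K=\mathbf y_K$, then (6) would give $\mathbf b^K=\mu_K\mathbf c$. This forces $\mathbf z^K=\mathbf 0$ and $\mathbf y_K=\mathbf 0$, a contradiction.

For $K=1$, take $\mathbf y_1=\mathbf d_j$, where $j$ defines a facet of $P$. If $\mu_1$ were zero, we would have $\mathbf z^1=\mathbf 0$, while (7) would give $\mathbf{Dz}^1=\mathbf y_1\neq\mathbf 0$.

Now let $2\le K\le m$. Set $\mathbf h=-\mathbf p^{K-1}/\mu_{K-1}$, computed in the $(K-1)$-stage program with data $\mathbf y_{K-1}$. The polytope $\Phi_{K-1}$ has positive dimension, so one of its facets misses $\mathbf h$. Call this facet $\Phi_K$. It is cut out by one more index $j$, and we put $\mathbf y_K=\mathbf y_{K-1}+\eta\mathbf d_j$. For small $\eta>0$, the $(K-1)$-stage program with data $\mathbf y_K$ still has $\mu_{K-1}>0$, and its vector $\mathbf h'=-\mathbf p^{K-1}/\mu_{K-1}$ lies outside $\Phi_K$.

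Suppose that $\mu_K=0$ in the $K$-stage program with data $\mathbf y_K$. Then $\mathbf a^K=\mathbf 0$, so the first $K-1$ stages satisfy the optimality conditions of the $(K-1)$-stage program. Hence the vector $\mathbf c-\mathbf D^*\mathbf h'$ is nonnegative and orthogonal to $\mathbf z^{K-1}$. By (7), it is also orthogonal to $\mathbf z^K+\mathbf w^K-2\mathbf z^{K-1}$, and therefore to $\mathbf z^K$. We deduce that
$$\langle\mathbf h',\mathbf y_K\rangle=\langle\mathbf c,\mathbf z^K\rangle\ge g(\mathbf y_K).$$
This places $\mathbf h'$ in $\Phi_K$, a contradiction.

## II. Signed Sparse Recovery

### A. Arbitrary Matrices

Take $\mathbf D=[\mathbf A\,|\,{-\mathbf A}]$ and $\mathbf c=(1,\dots,1)\in\mathbb R^{2N}$. The solutions of (LP) are the pairs $(\mathbf x_+,\mathbf x_-)$ with $\mathbf x$ solving (BP). Exchanging the two halves of $\mathbf e$ shows that (1) holds with $\kappa=2$. We write $\mathbf x^k\in\mathbb R^N$ for the first half of $\mathbf z^k$ minus the second half. For $K=1$, symmetrizing (STG) gives (REG) with $\lambda^2/2$ in place of $\lambda^2$.

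Section I now answers the opening question.

• ***Exact basis pursuit.*** *Let $K=m+1$ and $\lambda>\lambda_0(\mathbf A)$. Then (STG) has $(m+1)(2m+1)$ rows and $4N(m+1)$ unknowns, and for every $\mathbf y$ and every minimizer, $\mathbf x^K$ solves (BP). If $K\le m$, then for every $\lambda>0$ some $K$-sparse vector is not recovered.*

Appendix A shows that one cannot keep the $2N$ unknowns of [4] and merely choose a better matrix.

### B. Matrices with a Null Space Property

The threshold $\lambda_0$ may be very large. For sparse recovery, explicit and moderate parameters are available. Assume the robust null space property of order $s$, with $0<\rho<1$ and $\tau>0$:
$$\|\mathbf v_S\|_1\le\rho\|\mathbf v_{\overline S}\|_1+\tau\|\mathbf{Av}\|_2\quad\text{for all }\mathbf v\in\mathbb R^N\text{ and }|S|\le s.\tag{NSP}$$
With $\alpha=(1+\rho)/(1-\rho)$ and $\beta=2\tau/(1-\rho)$, it implies (see [5, Theorem 4.20]) that, for all $\mathbf x,\mathbf z\in\mathbb R^N$,
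$$\|\mathbf z-\mathbf x\|_1\le\alpha\big(\|\mathbf z\|_1-\|\mathbf x\|_1+2\sigma_s(\mathbf x)_1\big)+\beta\|\mathbf A(\mathbf z-\mathbf x)\|_2.\tag{11}$$
Let $\mathbf y$ be arbitrary and let $\mathbf x^\sharp$ solve (BP). Under (NSP), we prove the following for every minimizer of (STG).

• ***Stability.*** *If $K\ge2s+1$ and $\lambda^2\ge16\tau^2/(1-\rho^2)$, then*
$$\|\mathbf x^K-\mathbf x^\sharp\|_1\le4\alpha\,\sigma_s(\mathbf x^\sharp)_1.\tag{12}$$

• ***Fewest stages.*** *If $K\ge s+1$, $\lambda^2\ge4s\tau^2/(1-\rho^2)$, and $\mathbf x^\sharp$ is $s$-sparse, then $\mathbf x^K=\mathbf x^\sharp$.*

By (11), an $s$-sparse $\mathbf x$ is the only solution of (BP) for $\mathbf y=\mathbf{Ax}$. Both regimes therefore recover all $s$-sparse vectors exactly, however small their nonzero entries are. By Subsection II-A, $s$ stages never do.

Write $\bar{\mathbf x}=(\mathbf x^\sharp_+,\mathbf x^\sharp_-)$ and $\sigma=\sigma_s(\mathbf x^\sharp)_1$, and set
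$$E_k=\|\mathbf z^k-\bar{\mathbf x}\|_1,\qquad T_k=\|(\bar{\mathbf x}-2\mathbf z^k)_+\|_1,\qquad\Delta_k=\|\mathbf x^\sharp\|_1-\|\mathbf z^k\|_1.$$
Then $\|\mathbf x^k-\mathbf x^\sharp\|_1\le E_k$ and $T_k\le E_k$, while $\Delta_k\ge0$ by (5).

We can write $\mathbf z^k=(\mathbf x^k_+,\mathbf x^k_-)+(\mathbf t,\mathbf t)$ with $\mathbf t\ge\mathbf 0$. Thus $E_k\le\|\mathbf x^k-\mathbf x^\sharp\|_1+2\|\mathbf t\|_1$ and $\|\mathbf z^k\|_1=\|\mathbf x^k\|_1+2\|\mathbf t\|_1$. Using (11), the fact that $\alpha\ge1$, and (4), we find
$$E_k\le2\alpha\sigma-\alpha\Delta_k+\frac\beta\lambda\sqrt{\mu_k\Delta_k}\le2\alpha\sigma+\frac{\beta^2\mu_k}{4\alpha\lambda^2}.$$
Since $\mu_k\le2T_{k-1}$ by (3), this becomes
$$E_k\le2\alpha\sigma+\omega T_{k-1},\qquad\omega=\frac{2\tau^2}{(1-\rho^2)\lambda^2}.\tag{13}$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the magnitudes of the entries of $\mathbf x^\sharp$. An entry $\bar x_j$ contributes to $T_k$ only if $z^k_j<\bar x_j/2$, which forces $\bar x_j<2E_k$. Therefore
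$$T_k\le\sum_{j:\ \theta_j<2E_k}\theta_j.\tag{14}$$

We first prove the statement on the fewest stages, where $\sigma=0$ and $\omega\le1/(2s)$. Note that $T_0=\sigma_0(\mathbf x^\sharp)_1$. If $1\le k\le s$ and $T_{k-1}\le\sigma_{k-1}(\mathbf x^\sharp)_1$, then $T_{k-1}\le s\theta_k$. So (13) gives $2E_k\le\theta_k$, and (14) gives $T_k\le\sigma_k(\mathbf x^\sharp)_1$. By induction $T_s=0$, and then $E_k=T_k=0$ for all $k>s$.

We turn to (12), where $\omega\le1/8$. If $T_k\le16\alpha\sigma$ for some $k\le2s$, then (13) and $T_i\le E_i$ give $E_i\le4\alpha\sigma$ for all $i>k$, as required. Suppose instead that $T_0,\dots,T_{2s}$ all exceed $16\alpha\sigma$. For $1\le k\le2s$, we then have $T_k\le E_k\le T_{k-1}/4$ and $\sigma\le T_k/16$. The indices $j>s$ contribute at most $\sigma$ to (14), so
$$\frac{15}{16}\le\sum_{j\le s:\ \theta_j<T_{k-1}/2}\min\Big\{1,\frac{\theta_j}{T_k}\Big\}.\tag{15}$$
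Fix an index $j$, and let $\ell$ be the last $k$ for which it occurs in (15). Its contribution at $k=\ell$ is at most $1$. For $k<\ell$, we have
$$T_k\ge4^{\ell-1-k}T_{\ell-1}>2\cdot4^{\ell-1-k}\theta_j.$$
Its total contribution is thus at most $1+\frac12\cdot\frac43=\frac53$. Summing (15) over $k=1,\dots,2s$ gives $15s/8\le5s/3$, which is absurd. This proves (12).

### C. Inaccurate Measurements

Let $\mathbf y=\mathbf{Ax}+\mathbf e$. Suppose that (NSP) holds and that basis pursuit obeys
$$\|\mathbf x-\mathbf x^\sharp\|_1\le C\sigma_s(\mathbf x)_1+D\sqrt s\,\|\mathbf e\|_2.$$
Under the conditions of (12), the inequality $\sigma_s(\mathbf x^\sharp)_1\le\sigma_s(\mathbf x)_1+\|\mathbf x-\mathbf x^\sharp\|_1$ leads to
$$\|\mathbf x-\mathbf x^K\|_1\le\big(4\alpha+(1+4\alpha)C\big)\sigma_s(\mathbf x)_1+(1+4\alpha)D\sqrt s\,\|\mathbf e\|_2.\tag{16}$$

Consider the Gaussian matrices of [4], whose entries have variance $1/m$. Let $N/m$ exceed an absolute constant, and let $s$ be a small constant multiple of $m/\ln(eN/m)$. Both assumptions then hold with high probability, with absolute $\rho,C,D$ and with $\tau$ of order $\sqrt s$ (see [5, Theorem 6.13 and Chapters 9 and 11]). So (16) holds as soon as $\lambda^2$ exceeds a constant multiple of $s$. This is the range of weights considered in [4], but the term $s\|\mathbf x\|_1/\lambda^2$ has disappeared.

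## III. Conclusion

The bias of $\ell_1$-squared regularization is not forced by nonnegative least squares. One projection onto a fixed cone with $O(mN)$ generators solves basis pursuit exactly. Under the robust null space property, $O(sN)$ generators and an explicit weight suffice for sparse recovery. Appendix B gives a consequence outside compressive sensing.

These results concern exact minimizers, and we make no claim about running times or rounding errors. The lower bound on the number of stages applies only to (STG). It would be interesting to know whether every exact decoder of the form (NNLS) needs on the order of $sN$ unknowns when $\mathbf A$ is Gaussian.

## Appendix A

Let $\mathbf B$ have $2N$ columns $\mathbf b_j^+,\mathbf b_j^-$, and let $\mathbf L$ be arbitrary. We prove the following.

• *Suppose that $(\mathbf x_+,\mathbf x_-)$ is a minimizer of (NNLS) with $\mathbf y=\mathbf{Ax}$ for every $2$-sparse $\mathbf x$. Then $(\mathbf v_+,\mathbf v_-)$ is a minimizer with $\mathbf y=\mathbf 0$ for every $\mathbf v\in\ker\mathbf A$.*

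When $m<N$, such a program cannot even single out the zero vector.

Let $\mathbf e_j$ be the $j$th coordinate vector, and let $\mathbf r_j^\pm=\pm\mathbf{LAe}_j-\mathbf b_j^\pm$ be the residual for $\mathbf x=\pm\mathbf e_j$. Optimality gives
$$\langle\mathbf r_j^\pm,\mathbf b_j^\pm\rangle=0,\qquad\pi_j:=-\langle\mathbf r_j^+,\mathbf b_j^-\rangle-\langle\mathbf r_j^-,\mathbf b_j^+\rangle\ge0.$$
For $\mathbf x=\pm\mathbf e_j\pm\mathbf e_i$ with $i\ne j$, the residual is the sum of the two corresponding residuals, and it is orthogonal to both active columns. Hence $\mathbf r_j^+$ and $\mathbf r_j^-$ are orthogonal to $\mathbf b_i^+$ and $\mathbf b_i^-$.

For $\mathbf v\in\ker\mathbf A$, put $\mathbf f=\sum_jv_j(\mathbf b_j^+-\mathbf b_j^-)$. Then $\sum_jv_j(\mathbf r_j^+-\mathbf r_j^-)=-\mathbf f$. Taking the inner product with $\mathbf f$ gives
$$-\|\mathbf f\|_2^2=\sum_j\pi_jv_j^2.$$
Thus $\mathbf f=\mathbf 0$, and $\pi_j=0$ on the support of $\mathbf v$. Moreover, $\mathbf r_j^++\mathbf r_j^-=-(\mathbf b_j^++\mathbf b_j^-)$ implies $\|\mathbf b_j^++\mathbf b_j^-\|_2^2=\pi_j$. So $\mathbf b_j^-=-\mathbf b_j^+$ on that support, and $\mathbf B(\mathbf v_+,\mathbf v_-)=\mathbf f/2=\mathbf 0$.

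## Appendix B

Scellier and Mishra [12] approximate ReLU networks by resistive circuits, which minimize a convex quadratic energy. If general energies of the form (NNLS) are allowed, the simulation can be made exact.

• *For every feedforward ReLU network with $n$ neurons and no biases, there is a problem (NNLS) with $4n(n+1)$ unknowns whose minimizers all return the activations of the network, for every input.*

Write the network as $\mathbf t=(\mathbf{Wt}+\mathbf y)_+$, where $\mathbf W$ is strictly lower triangular and $\mathbf y\in\mathbb R^n$ is linear in the input. Consider (LP) with the constraints
$$(\mathbf I-\mathbf W)\mathbf t-\mathbf t'=\mathbf y,\qquad\mathbf t,\mathbf t'\ge\mathbf 0,$$
and the cost $\sum_i\vartheta^i(t_i+t_i')$, where $0<\vartheta<1$. The forward pass provides a feasible point for every $\mathbf y$. It is the only feasible point with $t_it_i'=0$ for all $i$.

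At any other feasible point, some $t_i$ and $t_i'$ can both be lowered by some $\eta>0$. The equations $l=i+1,\dots,n$ can then be repaired in turn by raising $t_l$ or $t_l'$. The total increase is at most $M\eta$, where $M$ depends only on $\mathbf W$. The cost changes by at most $(M\vartheta-2)\vartheta^i\eta$, which is negative if $M\vartheta<2$. For such $\vartheta$, the forward pass is the unique solution of (LP), and the exactness statement of Section I applies with $K=n+1$.

## References

[1] A. Bemporad, *A quadratic programming algorithm based on nonnegative least squares with applications to embedded model predictive control*, IEEE Trans. Automat. Control, 61(4), 1111–1116, 2016.

[2] J. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, arXiv:1710.02608, 2017.

[3] M. Dessole, M. Dell'Orto, and F. Marcuzzi, *The Lawson–Hanson algorithm with deviation maximization: finite convergence and sparse recovery*, Numer. Linear Algebra Appl., doi:10.1002/nla.2490, 2023.

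[4] S. Foucart and D. Koslicki, *Sparse recovery by means of nonnegative least squares*, IEEE Signal Process. Lett., 21(4), 498–502, 2014.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[6] M.P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim., 18(4), 1326–1350, 2007.

[7] S. Fujishige, T. Kitahara, and L.A. Végh, *An update-and-stabilize framework for the minimum-norm-point problem*, arXiv:2211.02560, 2022.

[8] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49(4), 263–265, 1952.

[9] C.L. Lawson and R.J. Hanson, *Solving Least Squares Problems*, Prentice-Hall, 1974.

[10] O.L. Mangasarian and R.R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17(6), 745–752, 1979.

[11] D.D. Morrison, *Optimization by least squares*, SIAM J. Numer. Anal., 5(1), 83–88, 1968.

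[12] B. Scellier and S. Mishra, *A universal approximation theorem for nonlinear resistive networks*, arXiv:2312.15063, 2023.

[13] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34(2), 250–256, 1986.

[14] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1(1), 143–168, 2008.
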